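# Sharp Thresholds for Equilibrium Existence in Tullock Contests with Arbitrary Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Tullock contest, each player wins a prize with probability proportional to the $r$-th power of her effort. Under private information, the general existence theorems require countably many types, absolutely continuous information, or two players with a common value. We determine the exponents for which an equilibrium exists under *every* information structure. First, we formulate the contest as a monotone variational inequality (VI) in Hilbert space. This gives a unique equilibrium for any number of players when $r\le 1$ and values are common, private, or a product of the two. Second, we prove existence and uniqueness for arbitrary interdependent values when $r\le 1/2$. Both thresholds are sharp. For every $r>1/2$ there is a two-player contest without approximate equilibria, and for every $r>1$ there is such a contest with three players and a common value.

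## 1 Introduction

Contests model lobbying, litigation, research races and other conflicts in which effort is sunk before a winner is chosen. In the standard model of Tullock (1980), player $i$ pays her effort $x_i$ and wins with probability $x_i^r/\sum_j x_j^r$. With complete information and $r\le1$, the equilibrium exists and is unique (Szidarovszky and Okuguchi, 1997).

Contestants usually hold different information about the prize. The existence theory then relies on countably many types (Einy et al., 2015) or on *absolute continuity*, which requires the types to have a joint density with respect to the product of their marginals (Haimanko, 2021). This excludes simple situations, such as three players who each observe a different pair among three independent continuous shocks.

The restriction is hard to remove. Without it, expected payoffs need not be jointly continuous in the weak topologies that make strategy sets compact, and some Bayesian games have no equilibrium (Simon, 2003; Hellman, 2014; Simon and Tomkowicz, 2018). Haimanko (2022) removed it for two-player common-value contests, which are strategically zero-sum. To our knowledge, two questions have remained open: *Does a Tullock contest have an equilibrium under every information structure? When is that equilibrium unique?*

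**Contributions.** Our starting point is the approach of Guo, Jordan and Lin (2021) to Bayesian regression games, which treats a profile of type-dependent actions as one point of a Hilbert space and the equilibrium as the solution of a monotone VI. We use the fact that the Minty form of such a VI is linear in the unknown. It therefore survives weak limits under any information structure, and it can be tested away from the discontinuity of a contest at zero effort. First, we obtain existence and uniqueness for concave contests with separable values, a class that contains common and private values. Second, we show that separability is unnecessary when $r\le1/2$. Third, we construct contests without approximate equilibria immediately beyond both thresholds. The table gives the resulting classification, where "can fail" means that some contest has no $\epsilon$-equilibrium for some $\epsilon>0$.

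| Values | $r\le 1/2$ | $1/2<r\le1$ | $r>1$ |
|---|---|---|---|
| arbitrary, each $n\ge2$ | unique (Thm. 3.1) | can fail (Thm. 4.1) | can fail (Thm. 4.1) |
| common or private, each $n\ge3$ | unique | unique (Cor. 2.5) | can fail (Thm. 4.2) |
| common, $n=2$ | unique | unique (Cor. 2.5) | exists (Haimanko, 2022) |

**Organization.** Section 2 introduces the model and its VI, and treats separable values. Section 3 treats small exponents. Section 4 shows that both results are sharp, and Section 5 concludes. The proofs are in the appendix.

**Notation.** We write $x_{-i}$ for a profile without its $i$-th coordinate, $s\vee s'=\max\{s,s'\}$ and $s_+=s\vee0$. The two-player winning probability is $\pi(x,y)=x^r/(x^r+y^r)$, with $\pi(0,0)=1/2$. Random variables that agree almost surely are identified.

### 1.1 Related Work

**Contests with incomplete information.** Fey (2008) and Ryvkin (2010) study symmetric contests with independent private costs. Ewerhart (2014) proves existence and uniqueness for independent, continuously distributed types. Ewerhart and Quartieri (2020) prove uniqueness on finite state spaces with multiplicatively separable values, using the conditions of Rosen (1965) and Goodman (1980). We take separability and the concave-convex structure of the winning probabilities from this line of work. Haimanko (2022) proves that a two-player common-value contest has a behavioral equilibrium, without absolute continuity, if each winning probability is nondecreasing in own effort and continuous outside the zero profile. We use that result only for the last cell of the table.

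**Equilibrium existence and nonexistence.** Absolute continuity goes back to Milgrom and Weber (1985). The VI formulation of smooth Bayesian games and the use of type-dependent weights are due to Ui (2016), on whom Guo, Jordan and Lin (2021) build; see also Su and Xu (2025). These theorems do not cover the discontinuous payoffs of a contest.

Simon and Tomkowicz (2018) give a three-player game with specially designed payoffs and no ex ante approximate equilibrium. We borrow their use of labelled trees as types. Our obstruction combines the critical NOR tree (Pearl, 1980) with a two-copy argument in the spirit of Aldous and Bandyopadhyay (2005) and Gamarnik and Sudan (2017). Simulating gates by best responses is familiar from Daskalakis et al. (2009). Here the gates must be built from Tullock payoffs with a prescribed exponent.

## 2 Bayesian Contests

This section defines the model, characterizes its equilibria by a VI, and derives existence and uniqueness.

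### 2.1 Basic setup

There are $n\ge2$ players and an arbitrary probability space $(\Omega,\mathcal F,\mathbb P)$. The information of player $i$ is an arbitrary sub-$\sigma$-field $\mathcal F_i$. Her value is a random variable $v_i\in[\underline v,\bar v]$, where $0<\underline v\le\bar v<\infty$. She also has an impact function $g_i(\omega,\cdot)$ and a cost function $c_i(\omega,\cdot)$, both measurable in $\omega$. She need not observe any of these. For efforts $x\in[0,\infty)^n$, her winning probability and payoff are
$$
p_i(x)=\frac{g_i(x_i)}{\sum_j g_j(x_j)},\qquad u_i(x)=v_i\,p_i(x)-c_i(x_i),
$$
where $p_i(0)=1/n$ and $\omega$ is suppressed.

**Example 2.1 (Tullock contest).** The Tullock contest with exponent $r>0$ has $g_i(s)=s^r$ and $c_i(s)=s$.

**Example 2.2 (separable values).** Values are *separable* if $v_i=\kappa_i v$, where $\kappa_i$ is $\mathcal F_i$-measurable and $\kappa_i,v$ are bounded above and away from zero. The case $\kappa_i=1$ gives *common* values. The case $v=1$ gives *private* values, with any correlation.

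### 2.2 Bayesian equilibrium

A pure strategy of player $i$ is a nonnegative $\mathcal F_i$-measurable random variable. A general strategy may also depend on a private uniform random variable. These $n$ random variables are independent of each other and of $\omega$.

**Definition 2.1.** A strategy profile $x$ is an *$\epsilon$-equilibrium* if $\mathbb E[u_i(y_i,x_{-i})]\le\mathbb E[u_i(x)]+\epsilon$ for every player $i$ and every strategy $y_i$. It is an *equilibrium* if this holds with $\epsilon=0$.

A deviation can be restricted to the event on which its conditional expected gain is positive. Hence multiplying $u_i$ by an $\mathcal F_i$-measurable weight, bounded above and away from zero, preserves equilibria and changes $\epsilon$ by at most a constant factor. We call this *reweighting*.

### 2.3 Infinite-dimensional variational inequality model

The following assumption is in force for the rest of this section.

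**Assumption 2.1.** **(1)** For each $\omega$, the functions $g_i$ and $c_i$ vanish at $0$, are continuous and strictly increasing on $[0,\infty)$, and are continuously differentiable on $(0,\infty)$. Moreover, $g_i$ is concave and $c_i$ is convex. **(2)** Each $c_i(\cdot,s)$ is square integrable, and there is $b>0$ with $c_i(\omega,b)>\bar v$ for all $i$ and $\omega$. **(3)** Values are separable.

Efforts above $b$ are strictly dominated by zero. After reweighting by $1/\kappa_i$ and renaming the costs, we may take $v_i=v$ for all $i$.

Let $\mathcal H=\prod_iL^2(\Omega,\mathcal F_i,\mathbb P)$, with $\langle x,y\rangle=\sum_i\mathbb E[x_iy_i]$. For $0\le\eta\le b$, let $\mathcal S_\eta=\{x\in\mathcal H:\eta\le x_i\le b\text{ for all }i\}$, and let $\mathcal S_+=\bigcup_{\eta>0}\mathcal S_\eta$. Define $T:\mathcal S_+\to\mathcal H$ by
$$
(Tx)_i=\mathbb E\big[c_i'(x_i)-v\,\partial_ip_i(x)\mid\mathcal F_i\big].
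$$
On $\mathcal S_0\times\mathcal S_0$ we also use the function of Nikaidô and Isoda (1955),
$$
\Psi(x,y)=\sum_i\mathbb E[u_i(y_i,x_{-i})-u_i(x)]
=\mathbb E\Big[v\sum_ip_i(y_i,x_{-i})-v+\sum_i\big(c_i(x_i)-c_i(y_i)\big)\Big].\tag{1}
$$
The second equality is where separability enters.

**Lemma 2.2.** *The mapping $T$ is continuous on each $\mathcal S_\eta$ with $\eta>0$. For $y\in\mathcal S_+$,*
$$
\langle Ty,x-y\rangle\le\Psi(x,y)\quad(x\in\mathcal S_0),\qquad
\Psi(x,y)\le\langle Tx,x-y\rangle\quad(x\in\mathcal S_+).\tag{2}
$$
*In particular, $T$ is monotone: $\langle Tx-Ty,x-y\rangle\ge0$ on $\mathcal S_+$.*

**Theorem 2.3.** *A profile $x\in\mathcal S_0$ is an equilibrium if and only if*
$$
\langle Ty,y-x\rangle\ge0\qquad\text{for all }y\in\mathcal S_+.\tag{3}
$$
*In that case $\mathbb P(x_1=\dots=x_n=0)=0$.*

The VI (3) never evaluates $T$ at the equilibrium. This matters because equilibrium efforts can vanish, and $T$ is unbounded near zero.

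### 2.4 Equilibrium existence and uniqueness

**Theorem 2.4 (Existence and Uniqueness).** *Under Assumption 2.1, the contest has exactly one equilibrium, and it is pure.*

**Corollary 2.5.** *Every Tullock contest with $r\le1$ and separable values has exactly one equilibrium, for any number of players and any information structure.*

## 3 Fixed-Point Iteration for Small Exponents

We now drop separability and consider Tullock contests. Since $x_i\partial_ip_i=rp_i(1-p_i)$, the first-order conditions take the form $x=F(x)$, where
$$
F_i(x)=r\,\mathbb E\big[v_i\,p_i(x)(1-p_i(x))\mid\mathcal F_i\big].
$$

> **Algorithm 1 (Fixed-point iteration).**
> **Initialize:** $x_i^0=\bar v$ for all $i$.
> **For** $k=0,1,2,\dots$, set $x^{k+1}\leftarrow F(x^k)$.

Define
$$
a=\bar v\Big(\frac{r\underline v}{2n\bar v}\Big)^{1/(1-r)},\qquad q=2r\Big(1-\frac2n\Big(\frac a{\bar v}\Big)^r\Big).
$$

**Theorem 3.1.** *Every Tullock contest with $r\le1/2$ has exactly one equilibrium $x^\star$. It is pure and satisfies $a\le x_i^\star\le\bar v$. Moreover, $q<1$ and*
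$$
\max_i\|\log(x_i^k/x_i^\star)\|_\infty\le q^k\log(\bar v/a).
$$

The threshold has a simple interpretation. For $r<1$, a player facing a much stronger rival with effort $y$ chooses an effort approximately proportional to $y^{-r/(1-r)}$. Relative changes are damped along a chain of such players when $r<1/2$ and amplified when $r>1/2$.

## 4 Contests without Approximate Equilibria

We show that neither Theorem 3.1 nor Corollary 2.5 extends to any larger exponent.

**Theorem 4.1.** *For every $r>1/2$ and $n\ge2$, there are $\epsilon>0$ and an $n$-player Tullock contest with exponent $r$ that has no $\epsilon$-equilibrium.*

**Theorem 4.2.** *For every $r>1$ and $n\ge3$, there are $\epsilon>0$ and an $n$-player common-value Tullock contest with exponent $r$ that has no $\epsilon$-equilibrium. The same holds with private values.*

Both proofs force the players to satisfy a rule that has no approximate measurable solution. Let $\mathbb T$ be the set of maps from finite words over $\{1,2\}$ to $[0,1]$, with the product Lebesgue measure $\mu$. Thus $t\in\mathbb T$ is a binary tree with independent uniform labels. Let $\xi(t)$ be its root label, and let $t^u$ be the subtree given by $t^u(w)=t(uw)$.

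**Lemma 4.3.** *Let $u,u'$ be distinct words of equal length. Every measurable $\chi:\mathbb T\to\{0,1\}$ violates*
$$
\chi(t)=\big(1-\chi(t^u)\big)\big(1-\chi(t^{u'})\big)\tag{4}
$$
*on a set of measure greater than $1/400$.*

We first encode this rule in games where some efforts are fixed in advance.

**Definition 4.1 (Template).** A *template* has $n$ players, an exponent $r$, finitely many *roles* and finitely many *matches*.

- Each role $j$ belongs to one player and occurs in some match. It chooses a possibly randomized effort $X_j(t)$ for each type $t\in\mathbb T$. Its marginal cost $\gamma_j(t)$ is measurable and bounded above and away from zero.
- In each match a tree $t\sim\mu$ is drawn. Each player is either represented by a prescribed role of hers, at type $t^u$ for a prescribed word $u$, or *committed* to a prescribed positive effort. Efforts are drawn independently given $t$.
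- Role $j$ has a constant weight $w_{m,j}\ge0$ in each of its matches $m$. Its payoff is $\sum_mw_{m,j}\Pr(j\text{ wins }m)-\mathbb E[\gamma_j(t)X_j(t)]$.

The template is *common* if, in each match, all roles have the same positive weight. It is *unsolvable* if, for some $\epsilon>0$, every profile allows some role to gain more than $\epsilon$.

**Lemma 4.4.** *An unsolvable template yields a Tullock contest with the same $n$ and $r$ that has no $\epsilon$-equilibrium for some $\epsilon>0$. If the template is common, the contest can be chosen with common values, and also with private values.*

For Theorem 4.1, we use interdependent values to make one role respond to another without being felt in return. For Theorem 4.2, influence is always mutual, but a third player's effort controls the ratio between its two directions. The nonconcavity at $r>1$ then turns weak influences into decisions to enter or stay out.

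## 5 Conclusions

Existence under every information structure holds for Tullock contests with arbitrary values exactly when $r\le1/2$. With at least three players and common or private values, it holds exactly when $r\le1$. In both ranges the equilibrium is unique and pure, and beyond them even approximate equilibria can fail to exist. The monotone VI therefore reaches the exact boundary for separable values. Our counterexamples use very large ratios $\bar v/\underline v$, and we leave open how small these ratios can be.

## Appendix A: Postponed Proofs in Section 2

We use the following classical result (Kinderlehrer and Stampacchia, 2000, Chapter III).

**Proposition A.1 (Browder–Hartman–Stampacchia).** *Let $\mathcal S$ be a nonempty, closed, bounded and convex subset of a Hilbert space $\mathcal H$. If $T:\mathcal S\to\mathcal H$ is continuous and monotone, some $x\in\mathcal S$ satisfies $\langle Tx,y-x\rangle\ge0$ for all $y\in\mathcal S$.*

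**Proof of Lemma 2.2.** Concavity gives $g_i'(s)\le g_i(s)/s$. On $\mathcal S_\eta$ we therefore have
$$
0\le\partial_ip_i=\frac{g_i'}{g_i}\,p_i(1-p_i)\le\frac1{4\eta},\qquad 0\le c_i'(x_i)\le c_i(b+1).
$$
By dominated convergence, $T$ is continuous on $\mathcal S_\eta$ and $\Psi$ is continuous on $\mathcal S_0\times\mathcal S_\eta$.

Each $u_i$ is concave in own effort, so $u_i(y_i,x_{-i})-u_i(x)\le\partial_iu_i(x)(y_i-x_i)$ for $x\in\mathcal S_+$. Taking expectations and summing gives the second inequality in (2).

For $y_i>0$, the probability $p_i(y_i,x_{-i})$ is a convex decreasing function of the concave function $\sum_{j\ne i}g_j(x_j)$. It is thus convex in $x_{-i}$. By (1), $\Psi(\cdot,y)$ is convex for $y\in\mathcal S_+$. For $0<s<1$, put $y^s=y+s(x-y)\in\mathcal S_+$. Then
$$
0=\Psi(y^s,y^s)\le(1-s)\Psi(y,y^s)+s\Psi(x,y^s)\le s(1-s)\langle Ty,y-x\rangle+s\Psi(x,y^s).
$$
Dividing by $s$ and letting $s\to0$ gives the first inequality. ∎

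**Proof of Theorem 2.3.** An equilibrium satisfies $\Psi(x,\cdot)\le0$, so (3) follows from (2).

Conversely, assume (3). For $y\in\mathcal S_+$ and $0<s<1$, put $x^s=x+s(y-x)\in\mathcal S_+$. Then
$$
\Psi(x^s,y)\le\langle Tx^s,x^s-y\rangle=-\frac{1-s}s\langle Tx^s,x^s-x\rangle\le0.
$$
Letting $s\to0$ shows that $\Psi(x,y)\le0$ for all $y\in\mathcal S_+$.

Take $y=x\vee\eta$ and let $\eta\to0$. The sum $\sum_ip_i(y_i,x_{-i})$ tends to $1$ where $x\ne0$ and equals $n$ where $x=0$. By (1), $(n-1)\mathbb E[v\mathbf 1_{\{x=0\}}]\le0$. Hence $x\ne0$ almost surely.

Now let $y_i\le b$ be any pure strategy, and use the test profile $(y_i,x_{-i})\vee\eta$. As $\eta\to0$, the terms of $\Psi$ with $j\ne i$ tend to zero. Since $p_i(y_i\vee\eta,x_{-i})\ge p_i(y_i,x_{-i})$, we obtain $\mathbb E[u_i(y_i,x_{-i})]\le\mathbb E[u_i(x)]$. Randomized deviations are averages of pure ones, so $x$ is an equilibrium. ∎

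**Proof of Theorem 2.4.** *Existence.* By Lemma 2.2 and Proposition A.1, the VI for $T$ on $\mathcal S_\eta$ has a solution $x^\eta$. Along a sequence $\eta\to0$, these solutions converge weakly to some $x\in\mathcal S_0$. Fix $y\in\mathcal S_+$. For small $\eta$, monotonicity gives
$$
\langle Ty,y-x^\eta\rangle\ge\langle Tx^\eta,y-x^\eta\rangle\ge0.
$$
The weak limit satisfies (3), so it is an equilibrium.

*Uniqueness.* Let $x,y$ be pure equilibria and $z=(x+y)/2$. Almost surely $x,y\ne0$, and
$$
p_i(z)\le\tfrac12p_i(z_i,x_{-i})+\tfrac12p_i(z_i,y_{-i}).
$$
This follows from convexity if $z_i>0$, and the left side vanishes otherwise. Hence $0=\Psi(z,z)\le\frac12\Psi(x,z)+\frac12\Psi(y,z)$. Every player's term on the right is nonpositive, so all these terms vanish. In particular, $x_i$ and $z_i$ are both best responses to $x_{-i}$.

Let $A=\{x_i\ne y_i\}\in\mathcal F_i$. The function $u_i(\cdot,x_{-i})$ is concave, and strictly concave where $x_{-i}\ne0$. Since $(x_i+z_i)/2$ cannot do strictly better, $x_{-i}=0$ almost surely on $A$. Then $x_i>0$ on $A$, and halving $x_i$ there lowers the cost without changing the winning probability. Thus $\mathbb P(A)=0$.

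Finally, adjoin each player's private random variable to her $\sigma$-field. Every equilibrium becomes a pure equilibrium of the enlarged contest, which still satisfies Assumption 2.1. It must coincide with the one constructed above. ∎

## Appendix B: Postponed Proofs in Section 3

**Proof of Theorem 3.1.** Let $\mathcal S$ be the set of pure profiles with $a\le x_i\le\bar v$. It is complete under the metric $\max_i\|\log(x_i/y_i)\|_\infty$. On $\mathcal S$, both $p_i$ and $1-p_i$ are at least $(a/\bar v)^r/n$, and one of them is at least $1/2$. Therefore
$$
a=\frac{r\underline v}{2n}\Big(\frac a{\bar v}\Big)^r\le F_i(x)\le\bar v,
$$
so $F$ maps $\mathcal S$ to itself.

The derivative of $\log[p_i(1-p_i)]$ with respect to $\log x_i$ is $r(1-2p_i)$. With respect to $\log x_j$ for $j\ne i$, it is $r(2p_i-1)p_j/(1-p_i)$. The absolute values sum to $2r|1-2p_i|\le q<1$. Conditional expectation preserves multiplicative bounds, so $F$ is a $q$-contraction.

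Its fixed point $x^\star$ satisfies $\mathbb E[v_i\partial_ip_i(x^\star)\mid\mathcal F_i]=1$ and is an equilibrium by concavity. The contraction also gives the stated rate.

For uniqueness, it suffices as before to consider a pure equilibrium $x$. Clearly $x_i\le\bar v$. On $\{x_i=0\}$, a small effort $s$ gains at least $\underline v(s/\bar v)^r/n-s>0$. Thus $x_i>0$ almost surely. Differentiating the payoff of $x_i(1+s\mathbf 1_A)$ at $s=0$, for $A\in\mathcal F_i$, gives $x=F(x)$.

Let $A_i=\{x_i<a\}$. Since $p_i\ge(x_i/\bar v)^r/n$, the equation $x_i=F_i(x)$ implies
$$
\mathbb E[1-p_i\mid\mathcal F_i]\le\frac{n\bar v^r}{r\underline v}\,x_i^{1-r}<\frac1{2n}\qquad\text{on }A_i.
$$
On $A=\bigcup_iA_i$, a player with the lowest effort loses with probability at least $1/2$. If $\mathbb P(A)>0$, we obtain the contradiction
$$
\tfrac12\mathbb P(A)\le\sum_i\mathbb E[(1-p_i)\mathbf 1_{A_i}]<\frac1{2n}\sum_i\mathbb P(A_i)\le\tfrac12\mathbb P(A).
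$$
Hence $x\in\mathcal S$ and $x=x^\star$. ∎

## Appendix C: Postponed Proofs in Section 4

**Proof of Lemma 4.3.** Suppose that (4) fails with probability at most $1/400$, and let $z=\mu(\chi=0)$. Then $|1-z-z^2|\le1/400$, which gives $0.6<z<0.62$.

Obtain $t_s$ from $t$ by resampling each label independently with probability $s$. Let $f(s)=\Pr(\chi(t)=\chi(t_s)=0)$. If $\chi$ depends on finitely many labels, $f$ is a polynomial. Approximating a general $\chi$ in $L^1(\mu)$ by such functions approximates $f$ uniformly, so $f$ is continuous. Since $f(0)=z>1/2>z^2=f(1)$, there is an $s$ with $f(s)=1/2$.

The pairs $(t^u,t_s^u)$ and $(t^{u'},t_s^{u'})$ are independent copies of $(t,t_s)$. Applying (4) to both trees yields
$$
1-2z+f(s)=\Pr(\chi(t)=\chi(t_s)=1)\le f(s)^2+\tfrac1{200}.
$$
This says $5/4-2z\le1/200$, contradicting $z<0.62$. ∎

**Proof of Lemma 4.4.** We replace each commitment by a type whose effort is determined in a separate two-player contest.

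*Step 1: an auxiliary distribution.* If $r\le1$, let $\nu$ be the point mass at $1$. If $r>1$, let $\nu$ have mass $1/r$ at $1$ and spread the remaining mass uniformly over $(0,1)$. Put $W(x)=\int\pi(x,\tau)\,d\nu(\tau)$.

For $r>1$, the function $\int_0^1\pi(x,\tau)\,d\tau=x\int_0^{1/x}(1+u^r)^{-1}du$ has second derivative $-rx^{r-2}/(1+x^r)^2$. Adding the contribution of the atom gives
$$
W''(x)=-\frac{2r\,x^{2r-2}}{(1+x^r)^3}.
$$
For every $r>0$, then, $W$ is increasing and strictly concave, and $W'$ is bounded above and away from zero on the support of $\nu$. By symmetry, $\int W\,d\nu=1/2$. The function
$$
\psi_\tau(x)=W(\tau)+W'(\tau)(x-\tau)-W(x)
$$
is convex and nonnegative, and it vanishes only at $x=\tau$.

*Step 2: removing the commitments.* For $\rho>0$, define a game $\Gamma_\rho$. Multiply all weights and costs of the template by $\rho$. For each commitment $k$, say of player $i$ to effort $s$ in match $m$, make two changes.

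- Add a match in which all weights equal $s$. In it, player $i$ and one other player have new types $(k,\tau)$ and $(k,\tau')$, with $\tau,\tau'$ drawn independently from $\nu$. Each remaining player has an *idle* type.
- In match $m$, give player $i$ the type $(k,1)$ and the largest weight of a role in that match.

Types do not reveal the match. Player $i$'s payoff is
$$
\int w_i\,p_i\,dQ-\int x_i\,dK_i,\tag{5}
$$
averaged over private randomization. Here $Q$ is the sum of the probability laws of all matches, and $w_i$ is her weight. The cost measure $K_i$ equals $\rho\gamma_j\mu$ on the types of role $j$ and $W'\nu$ on each family $(k,\cdot)$. It has mass $1/\rho$ on her idle type, if that type occurs.

We claim that $\Gamma_\rho$ has no $\rho^2$-equilibrium for small $\rho$. Otherwise, take such profiles along a sequence $\rho\to0$. Comparison with zero effort shows that idle types have expected effort $O(\rho)$.

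Let $X,X'$ be the efforts of types $(k,\tau),(k,\tau')$. Consider the separate deviations to $s\tau$ and to $s\tau'$. Their effect in match $m$ is $O(\rho)$. In the added match, they win with probabilities $1-\mathbb EW(X'/s)-o(1)$ and $1-\mathbb EW(X/s)-o(1)$, because $\tau,\tau'>0$ and idle efforts tend to zero in probability. The two actual winning probabilities sum to at most $1=2\int W\,d\nu$. The two gains therefore sum to at least
$$
s\,\mathbb E[\psi_\tau(X/s)+\psi_{\tau'}(X'/s)]-o(1).
$$
This sum is at most $2\rho^2$. As $\nu$ has an atom at $1$, the effort of type $(k,1)$ tends to $s$ in probability.

We have $|\partial p_j/\partial\log x_i|\le r$ for all $i,j$. Restoring the commitments thus changes the roles' payoffs, divided by $\rho$, by $o(1)$ uniformly over their strategies. The roles then form an $o(1)$-equilibrium of the template, a contradiction.

*Step 3: obtaining a contest.* Fix such a $\rho$. The marginal $Q_i$ of $Q$ on player $i$'s types satisfies $\alpha Q_i\le K_i$ for all $i$ and some $\alpha>0$. Give the matches the measure $\alpha Q$ and the values $w_i/\alpha$. For each $i$, add states in which all values are zero, her type has measure $K_i-\alpha Q_i$, and all other players have a new type $\dagger$.

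With unit costs, the resulting payoffs equal (5) minus the cost paid by type $\dagger$. That type affects no other payoff. After normalizing the measure, we have a Tullock contest with nonnegative bounded values and no $\epsilon$-equilibrium for some $\epsilon>0$. Adding $\epsilon/2$ to all values makes them positive and leaves no $(\epsilon/2)$-equilibrium. If the template is common, so are the values.

For private values, write $w_i=w$ in the common case. Take $\mathbb P$ proportional to $wQ$ and $v_i=d(wQ)_i/dK_i$. This density depends only on player $i$'s type and is bounded above and away from zero. Up to normalization, her payoff is (5) reweighted by $v_i$, so the conclusion persists. ∎

**Proof of Theorem 4.1.** We construct an unsolvable template, first for $n=2$.

*Step 1: the template.* There are roles $0,1,\dots,2k$ and a role called the *switch*. Player 1 owns the even roles, and player 2 owns the others, including the switch. Write the effort of role $j$ as $s_jX_j(t)$, where $s_j=L^{2k-j}$, and the effort of the switch as $Y(t)$. In each match only one role has positive weight.

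Put $\ell=(\delta/s_0)^r$ and $\theta(t)=\theta_-e^{M\xi(t)}$. Up to constants and reweighting, the payoffs at type $t$ are the expectations of
$$
\begin{aligned}
\Phi_0(x)&=\ell^{-1}\big[\pi(s_0x,\delta)+\pi(s_0x,Y(t^1))+\pi(s_0x,Y(t^2))-3\big]-x,\\
\Phi_j(x)&=r^{-1}L^r\,\pi(x,LX_{j-1}(t))-x\qquad(1\le j\le2k),\\
\Phi_{\rm sw}(y)&=\theta(t)\,\pi(y,X_{2k}(t^1))-y.
\end{aligned}
$$
Each occurrence of $\pi$ is one match, and the first has player 2 committed to $\delta$. In terms of Definition 4.1, the marginal costs are $1/s_j$ and $1/\theta(t)$.

*Step 2: the parameters.* With one further parameter $\Lambda\ge2$, set
$$
a_0=6^{-1/r},\qquad R=4^{1/r},\qquad C^r=6\Lambda^r(2^{1/r}\Lambda+1).
$$
Note that $C\ge2$. If $r\ge1$, take $k=0$ and $G=1$. If $r<1$, let $\beta=r/(1-r)>1$ and $G=\beta^{2k}$. Put
$$
\underline x=(a_0/2)^G,\qquad\theta_-=4\cdot10^G,\qquad\theta_+=e^M\theta_-,\qquad\bar y=2\theta_+.
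$$
We require the following conditions.

- **(P1)** $\theta_+(C\delta/\underline x)^r\le1$.
- **(P2)** $\theta_+y^r(\Lambda/2)^{-rG}\le y/2$ for $\delta\le y\le\bar y$.
- **(P3)** $\log(6R)+(1-r)_+\log C\le M/2000$.
- **(P4)** If $r>1$, then $\theta_+\underline x^{-r}(C\delta)^{r-1}<1/2$.
- **(P5)** $\ell\le1/6$ and $\bar y\le s_0\Lambda$.

For $r\ge1$, choose $M$ to satisfy (P3). Next choose $\Lambda\ge\bar y$ so large that (P2) holds on all of $[0,\bar y]$. A small $\delta$ then gives the remaining conditions.

For $r<1$, set $M=G$ and define $\delta$ by equality in (P1). Condition (P2) becomes $2\theta_+\delta^{r-1}\le(\Lambda/2)^{rG}$. If $C\le2^G$, its left side is at most $B^G$, where
$$
B=80e\big(4(40e)^{1/r}/a_0\big)^{1-r}
$$
depends only on $r$. Take $\Lambda=2B^{1/r}$, which fixes $C$. Since $\beta>1$, we can take $k$ so large that $C\le2^G$ and (P3) hold. Finally, take $L$ large enough for (P5) and Step 4.

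Suppose that the template has $\epsilon$-equilibria along a sequence $\epsilon\to0$. Say that a statement holds *on* a set $E\subseteq\mathbb T$, which may vary along the sequence, if the probability that $t\in E$ and the statement fails tends to zero.

We repeatedly use the following observation. Suppose that on $E$ the efforts faced by a role lie in a set $D$. Suppose also that one fixed effort beats every effort in a set $Z$ by a fixed positive margin against all of $D$. Then the role avoids $Z$ on $E$. Otherwise, replacing efforts in $Z$ on $E$ would gain an amount bounded away from zero along a subsequence, since the possible loss outside $D$ is bounded. For example, comparison with zero gives $Y\le\bar y$ on $\mathbb T$.

*Step 3: role 0 detects a high input.* Write $u=(y/\delta)^r$ for a rival effort $y$. Its term in $\Phi_0$ is nonpositive and nondecreasing in $x$, and it equals $-u/(x^r+\ell u)$ unless $x=y=0$. Each of the following comparisons has margin at least $1$.

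- Effort $1$ beats every $x\le a_0$, since the committed term alone increases by at least $2$.
- We have $\Phi_0(1)\ge-2-u_1-u_2$ and $\Phi_0(x)\le-x$. So effort $1$ beats every $x\ge\bar x:=3+2(\bar y/\delta)^r$. If both inputs are below $\delta$, it beats every $x\ge5$.
- If some input lies in $(C\delta,\bar y]$, effort $2^{1/r}\Lambda$ beats every $x\le\Lambda$. Indeed, $\ell u\le\Lambda^r$ by (P5), so the gain is at least
$$
\frac{u\Lambda^r}{(\Lambda^r+\ell u)(2\Lambda^r+\ell u)}-2^{1/r}\Lambda\ge\frac{C^r}{6\Lambda^r}-2^{1/r}\Lambda=1.
$$

Call $E$ *low* if $Y(t^1)\vee Y(t^2)<\delta$ on $E$, and *high* if $Y(t^1)\vee Y(t^2)>C\delta$ on $E$. We have shown that $X_0\in[a_0,\bar x]$ on $\mathbb T$, that $X_0\le5$ on low sets, and that $X_0\ge\Lambda$ on high sets. These bounds do not depend on $L$.

*Step 4: amplification and inversion.* Let $r<1$. For $j\ge1$, the payoff $\Phi_j$ is concave. Against a normalized rival effort $X$, its derivative is
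$$
\frac{x^{r-1}X^r}{(X^r+L^{-r}x^r)^2}-1.
$$
As $L\to\infty$, this converges to $x^{r-1}X^{-r}-1$, uniformly on compact subsets of $(0,\infty)^2$. The limit changes sign at $x=X^{-\beta}$.

Fix $\sigma>1$ and an interval $[d,d']\subset(0,\infty)$. For large $L$, against every $X\in[d,d']$, effort $d'^{-\beta}/\sqrt\sigma$ beats all efforts below $d'^{-\beta}/\sigma$ by a fixed margin. Likewise, $\sqrt\sigma\,d^{-\beta}$ beats all efforts above $\sigma d^{-\beta}$. Thus $X_{j-1}\in[d,d']$ on $E$ implies $X_j\in[d'^{-\beta}/\sigma,\sigma d^{-\beta}]$ on $E$.

Apply this $2k$ times to each of the three intervals from Step 3, with $\sigma$ close to $1$. We obtain
$$
X_{2k}\ge\underline x\text{ on }\mathbb T,\qquad X_{2k}\le10^G\text{ on low sets},\qquad X_{2k}\ge(\Lambda/2)^G\text{ on high sets}.
$$
For $r\ge1$, these bounds follow directly from Step 3.

Against efforts in $[\underline x,10^G]$, the switch earns at least $10$ from effort $10^G$. By (P1), it earns at most $1$ from any $y\le C\delta$. Against efforts of at least $(\Lambda/2)^G$, every $y\in[\delta,\bar y]$ earns at most $-\delta/2$ by (P2). Therefore, on $\{t:t^1\in E\}$,
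$$
Y>C\delta\ \text{ if }E\text{ is low},\qquad Y<\delta\ \text{ if }E\text{ is high}.\tag{6}
$$

*Step 5: the switch is rarely undecided.* Let $H_t(y)=\mathbb E[\pi(y,X_{2k}(t^1)\vee\underline x)\mid t]$. Let $N(t)$ be the set of efforts that maximize $\theta(t)H_t(y)-y$ to within $\delta/2$. Truncating at $\underline x$ changes the conditional payoff, uniformly in $y$, by an amount whose mean tends to zero. Hence $Y(t)\in N(t)$ on $\mathbb T$.

Call $t$ *clear* if $N(t)\subseteq[0,\delta)$ or $N(t)\subseteq(C\delta,\infty)$. Set $\chi(t)=1$ in the second case and $\chi(t)=0$ otherwise. These definitions are measurable because $H_t$ is continuous.

Condition on $t^1$. This fixes $H=H_t$ and $h=\mathbb E[(X_{2k}(t^1)\vee\underline x)^{-r}\mid t^1]$, while $\log\theta$ remains uniform on an interval of length $M$. For $y\le\underline x$ we have $hy^r/2\le H(y)\le hy^r$. A type can fail to be clear in two ways.

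First, $N(t)$ may contain some $y\in[\delta,C\delta]$. By (P1), $Ry\le\underline x$. Comparing $y$ with $0$ and with $Ry$ gives
$$
1/2\le\theta h\,y^{r-1}\le R.
$$
For $r>1$ this contradicts (P4). For $r\le1$ it confines $\log\theta$ to an interval of length $\log(2R)+(1-r)\log C$.

Second, $N(t)$ may contain both an effort below $\delta$ and an effort above $C\delta$. Suppose this occurs at $\theta<\theta'$. Take a near-optimal $y>C\delta$ for $\theta$ and a near-optimal $y'<\delta$ for $\theta'$. Then $y-y'\ge\delta$ and
$$
\theta\,[H(y)-H(y')]\ge y-y'-\delta/2,\qquad\theta'[H(y)-H(y')]\le y-y'+\delta/2.
$$
So $\theta'/\theta\le3$. By (P3), the two cases together have probability at most $1/2000$.

*Step 6: the contradiction.* The set on which $t^1,t^2$ are clear and $\chi(t^1)=\chi(t^2)=0$ is low. The set on which $\chi(t^1)\vee\chi(t^2)=1$ is high. Combine (6) with $Y(t)\in N(t)$, and discard the trees for which one of $t,t^{11},t^{12}$ is not clear. This gives
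$$
\chi(t)=(1-\chi(t^{11}))(1-\chi(t^{12}))
$$
outside a set of measure $3/2000+o(1)$, contradicting Lemma 4.3.

For $n>2$, commit the additional players to a sufficiently small positive effort in every match. Winning probabilities remain in $[0,1]$ and nondecreasing in own effort. Apart from these facts, the finitely many comparisons above evaluate winning probabilities only where the total impact is bounded away from zero. The perturbation is uniformly small there, so all margins remain positive. In Step 5 it changes payoffs by at most $\delta/8$, which preserves $Y(t)\in N(t)$ on $\mathbb T$.

The template is therefore unsolvable for every $n\ge2$, and Lemma 4.4 applies. ∎

**Proof of Theorem 4.2.** We construct a common unsolvable template with roles $1,2,3$, owned by players $1,2,3$. Set
$$
\eta=10^{-5},\qquad(z_1,z_2,z_3)=(\eta^3/8,1,1),\qquad(A_1,A_2,A_3)=(4/\eta,\eta,1),\qquad e_i=z_i^{1/r}.
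$$

*Step 1: the template.* Each role $i$ plays one match of weight $1$ against committed players with total impact $z_i/(r-1)$. Let $\gamma_i^0=(r-1)/(re_i)$ and
$$
B_i(x)=\frac{x^r}{x^r+z_i/(r-1)}-\gamma_i^0x.
$$
The function $x^{r-1}/(x^r+z_i/(r-1))$ has its unique maximum $\gamma_i^0$ at $e_i$. Hence $B_i\le0$, with equality exactly at $0$ and $e_i$. We say that the role *enters* if it chooses $e_i$.

We add four matches, called *links*. In link $(i,j,u,S)$, role $i$ has type $t$, role $j$ has type $t^u$, and the other players are committed with total impact $S$. The links are
$$
(1,2,1,z_1),\qquad(2,3,1,1),\qquad(3,1,1,1),\qquad(3,1,2,1).
$$
If role $i$ enters and role $j$ enters with probability $\alpha$, then $i$ wins with probability
$$
\frac{z_i}{S+z_i}-\alpha J_{ij},\qquad J_{ij}=\frac{z_iz_j}{(S+z_i)(S+z_i+z_j)}.
$$
Give the link the common weight $\lambda w$, where $w=A_i/J_{ij}$ and $\lambda>0$ is small. The reverse influence is $wJ_{ji}=A_i(S+z_i)/(S+z_j)$. Its total is at most $2z_1A_1=\eta A_2$ on role 2, equal to $A_2=\eta A_3$ on role 3, and at most $4A_3=\eta A_1$ on role 1.

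Let $D_i$ be the sum of $wz_i/(S+z_i)$ over all links containing role $i$, and let $\tau(t)=(1+\xi(t))/3$. Define the marginal cost
$$
\gamma_i(t)=\gamma_i^0+\lambda\,(D_i-A_i\tau(t))/e_i,
$$
which is bounded away from zero for small $\lambda$.

Role $i$'s payoff has the form $\mathbb E[B_i(X_i)]+\lambda V_i(X)$, where $V_i$ does not depend on $\lambda$ and vanishes when $X_i=0$. Since $r>1$ and $S>0$, the functional $V_i$ is Lipschitz in the $L^1$ distances between efforts.

Suppose each role $i$ uses only $0$ and $e_i$, entering with probability $\alpha_i(t)$. Then
$$
V_i=A_i\,\mathbb E\big[\alpha_i(t)\big(\tau(t)-I_i(t)-d_i(t)\big)\big],\tag{7}
$$
where
$$
I_1(t)=\alpha_2(t^1),\qquad I_2(t)=\alpha_3(t^1),\qquad I_3(t)=\alpha_1(t^1)+\alpha_1(t^2).
$$
Here $A_id_i(t)$ is the expected reverse influence given role $i$'s type. It does not depend on $\alpha_i$, and $0\le d_i\le\eta$.

*Step 2: reduction to entry decisions.* Suppose there are $\lambda^2$-equilibria $X$ along a sequence $\lambda\to0$. Comparison with zero effort gives
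$$
0\le\mathbb E[B_i(X_i)]+O(\lambda)\,\mathbb E[X_i]+\lambda^2.
$$
Since $B_i(x)\le1-\gamma_i^0x$, the expected efforts are bounded, and then $\mathbb E[B_i(X_i)]\to0$. For every $\delta>0$, the distance from $x$ to $\{0,e_i\}$ is at most $\delta-C_\delta B_i(x)$ for some constant $C_\delta$. Thus rounding $X_i$ to $\{0,e_i\}$ changes it by $o(1)$ in $L^1$.

Every deviation $Y_i$ with values in $\{0,e_i\}$ satisfies $V_i(Y_i,X_{-i})\le V_i(X)+\lambda$, because $B_i\le0$. The rounded profile is therefore an $o(1)$-equilibrium for the payoffs (7).

*Step 3: the contradiction.* Let $\chi_i=\mathbf 1_{\{I_i<\tau\}}$. The variable $\tau$ is uniform on $[1/3,2/3]$ and independent of $I_i$. Hence $|I_i-\tau|\le2\eta$ has probability at most $12\eta$. Outside this event, $\tau-I_i-d_i$ has absolute value at least $\eta$ and is positive exactly when $\chi_i=1$. Approximate optimality gives
$$
\mu\big(|\alpha_i-\chi_i|\ge1/6\big)\le12\eta+o(1).
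$$
Apply this to role 2 at $t^1$, role 3 at $t^{11}$, and role 1 at $t^{111}$ and $t^{112}$. Outside a set of measure $48\eta+o(1)$,
$$
\chi_1(t)=1-\chi_2(t^1)=\chi_3(t^{11})=(1-\chi_1(t^{111}))(1-\chi_1(t^{112})).
$$
Since $48\eta<1/400$, this contradicts Lemma 4.3. The template is unsolvable for small $\lambda$, and Lemma 4.4 gives both the common-value and the private-value contest. ∎
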